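\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof for Fair Division with Soft Conflicts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the division of $m$ indivisible goods among a constant number $n$ of agents with nonnegative additive valuations. An unweighted graph $G=(M,E)$ lists pairs of goods that should preferably go to different agents. For $n\geq 3$, Yoneda \& Yoneda (2026) showed how to find, in linear time, a balanced allocation that is envy-free up to one good (EF1) and places at most $|E|/n+O(|E|^{1-1/(2n-2)})$ edges inside bundles.

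We give a short proof of this theorem, including the running time. It also lowers the bound to $|E|/n+C_n$, where $C_n$ is a large constant depending only on $n$. We reserve a constant number of goods, partition the others almost evenly in the eyes of every agent, and use the reserve to obtain EF1. The key observation is that the fractional number of violated edges is concave along size-preserving changes within a clique or an independent set.
\end{abstract}

\section{Introduction}

When indivisible goods are shared among several people, somebody may have to end up preferring another person's share. The usual remedy is to ask for \emph{envy-freeness up to one good (EF1)} \cite{LMM+04,Bud11}: any envy should disappear once a single good is taken out of the envied bundle.

It can also matter which goods are placed together. Yoneda \& Yoneda (2026) \cite{YY26} give the example of a school that forms classes: the outcome should be fair to the teachers, and students who get along badly should mostly be separated. They model such \emph{soft conflicts} by a graph $G=(M,E)$ on the $m$ goods. Every good must go to one of the $n$ agents, and an edge whose ends go to the same agent is a \emph{violation}.

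\paragraph{The baseline.}
A uniformly random allocation has $|E|/n$ violations on average, and EF1 can force essentially that many \cite{YY26}. Take a star whose leaves are worth $1$ to everyone and whose center is worth $0$. An EF1 allocation spreads the leaves evenly, so it has at least $\lfloor |E|/n\rfloor$ violations.

The main theorem of \cite{YY26} is that, for additive valuations and any constant $n\geq3$, a balanced EF1 allocation with at most
\[
|E|/n+O\bigl(|E|^{1-1/(2n-2)}\bigr)
\]
violations can be computed in $O(m+|E|)$ time. Here \emph{balanced} means that bundle sizes differ by at most one.

\paragraph{Our contributions.}
We give a simpler proof, which also reduces the error term to a constant. For additive valuations and any constant $n\geq2$, a deterministic $O(m+|E|)$-time algorithm finds a balanced EF1 allocation with at most $|E|/n+C_n$ violations (Theorems~\ref{thm:main} and~\ref{thm:time}). The proof rests on two lemmas.
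\begin{enumerate}
\item \textbf{A small reserve restores EF1.} Set aside a few of each agent's best and worst goods. Any partition of the other goods into bundles of equal size and nearly equal value can then be completed to a balanced EF1 allocation (Lemma~\ref{lem:reserve}). This lemma does not involve the graph.
\item \textbf{Rounding costs no violations.} Start with every good shared equally among the bundles. All but a constant number of goods can be made whole without changing the size or value of any bundle, and without increasing the fractional number of violations (Lemma~\ref{lem:round}). This lemma does not involve envy.
\end{enumerate}
The drawback is the dependence on $n$. We obtain $C_n=2^{2^{O(n^2)}}$, and the constant in the running time is also very large. The constants in \cite{YY26} are far smaller.

\paragraph{Positioning and related works.}
Three lines of work are relevant.
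\begin{enumerate}
\item The only earlier proof we know is that of \cite{YY26}. It treats the algorithm of Biswas \& Barman (2018) \cite{BB18} as an adversary, tracks a profile vector for each unassigned good, and finds close vectors with a grid whose resolution changes over time. This gives a bound in terms of the maximum degree, which is then summed over geometrically growing groups of goods ordered by degree. Linear time requires a dynamic data structure that is periodically rebuilt. Our proof needs no profile vectors, grids, degree groups, or dynamic geometric data structure. We do keep the rounds of \cite{BB18}, which build on the envy-cycle elimination of Lipton et al.\ (2004) \cite{LMM+04}. As in \cite{YY26}, the goods of a round are chosen adaptively.
\item The closest work in overall design is by Dupr\'e la Tour \& Igarashi (2026) \cite{DI26}, on the query complexity of EF1. They set aside a small core of goods, divide the rest equally with few fractional goods, and finish by envy-cycle elimination. We follow this plan. Their algorithm addresses neither balance nor conflicts, and our two lemmas supply these.
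\item Removing fractional variables by linear dependence is a classical method, used by Beck \& Fiala (1981) \cite{BF81} and, for consensus division, in \cite{GHI+22,DI26}. Moving to the better end of a segment is the principle of pipage rounding, which Ageev \& Sviridenko (2004) \cite{AS04} applied to cuts with prescribed part sizes. Our use of Ramsey's theorem is a form of the known fact that large graphs have many nonpositive adjacency eigenvalues; see Charles et al.\ \cite{CFJK}.
\end{enumerate}

\section{Preliminaries}

\paragraph{Goods and allocations.}
Let $N=\{1,\dots,n\}$ be the agents and let $M$ be a set of $m$ goods. Agent $i$ has a value $v_i(g)\geq0$ for each good $g$, and $v_i(S)=\sum_{g\in S}v_i(g)$. An \emph{allocation} is a partition $(A_1,\dots,A_n)$ of $M$ into possibly empty \emph{bundles}, where agent $i$ holds $A_i$. It is \emph{balanced} if $|A_i|\leq|A_j|+1$ for all $i,j$. An agent \emph{envies} another if she values the other's bundle strictly more than her own.

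\begin{definition}[EF1 \cite{Bud11}]
An allocation is EF1 if, whenever $i$ envies $j$, some $g\in A_j$ satisfies $v_i(A_j)-v_i(A_i)\leq v_i(g)$.
\end{definition}

\paragraph{Conflicts.}
The conflict graph $G=(M,E)$ is simple and undirected. An edge is \emph{violated} if it lies inside a bundle. We write $d(g)$ for the degree of $g$, $d_X(g)$ for its number of neighbors in $X$, and $E(X)$ for the set of edges inside $X$.

\paragraph{Computation.}
Throughout, $n\geq2$ is a constant, and $O(\cdot)$ hides factors depending on $n$. The graph is given by adjacency lists, and arithmetic operations and comparisons take unit time. Section~\ref{sec:impl} shows that long numbers are not needed.

\section{Basic Facts}

We use two textbook results without proof. The first is Ramsey's theorem. The second is the Birkhoff--von Neumann theorem in its form for rectangular matrices.

\begin{proposition}[\cite{ES35}]\label{prop:ramsey}
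Every graph on $4^s$ vertices contains a clique or an independent set of size $s+1$.
\end{proposition}

\begin{proposition}[see {\cite[Theorem 1]{BCKM13}}]\label{prop:matrix}
Let $X$ be a real matrix with integer row and column sums. Then $X$ is a convex combination of matrices that have the same row and column sums and arise from $X$ by replacing each entry with its floor or its ceiling.
\end{proposition}

\section{General Additive Valuations}

\subsection{The Strategy: A Reserve of Goods}

We first show how to turn approximate fairness into EF1. An agent can catch up with everyone she envies if she receives one of her best goods while they receive some of her worst.

\begin{lemma}\label{lem:reserve}
Let $H\subseteq M$, let $c\geq0$ be an integer, and let $A_1,\dots,A_n$ be bundles of equal size that partition $M\setminus H$. Suppose that for each agent $i$ there are numbers $a_i\leq b_i$ such that:
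\begin{enumerate}
\item[(a)] $H$ contains at least $n^2c$ goods with $v_i(g)\geq b_i$ and at least $n^2c$ goods with $v_i(g)\leq a_i$;
\item[(b)] $v_i(A_j)-v_i(A_k)\leq c\,(b_i-a_i)$ for all $j,k$.
\end{enumerate}
Then we can add the goods of $H$ to the bundles, and assign the bundles to the agents, so that the result is a balanced EF1 allocation.
\end{lemma}

\begin{proof}
Give $A_i$ to agent $i$, and hand out $H$ in rounds, stopping as soon as it is exhausted. Each of the first $nc$ rounds has one \emph{leader}, and each agent leads $c$ of them. Later rounds have no leader. A round has two steps.
\begin{enumerate}
\item While there is a cycle of agents each envying the next, give each of them the bundle of the next. Every such exchange increases the sum of the agents' values for their own bundles, so there are fewer than $n!$ exchanges. Then order the agents so that each precedes everyone she envies.
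\item In this order, each agent adds her favorite available good to her bundle. All remaining goods of $H$ are available, with one exception: once the leader $i$ has picked, only those with $v_i(g)\leq a_i$ are available for the rest of the round.
\end{enumerate}
The first $nc$ rounds consist of $n^2c$ picks. By (a), all these picks are possible, and a leader $i$ always gets a good worth at least $b_i$ to her. Only the last round can be incomplete, so the result is balanced.

To prove EF1, fix an agent $i$ and a bundle $B$, and follow $B$ as it grows and changes hands. Let $D$ be $v_i(B)$ minus $i$'s value for the bundle she currently holds. Step 1 never increases $D$. If Step 2 starts with $D>0$, then $i$ picks before the holder of $B$, and any good that the holder takes was available to $i$. Hence such a step does not increase $D$ either. If moreover $i$ is the leader, it decreases $D$ by at least $b_i-a_i$.

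If every Step 2 starts with $D>0$, then (b) and the $c$ rounds led by $i$ give $D\leq0$ at the end. Otherwise, consider the last Step 2 that starts with $D\leq0$. It either adds nothing to $B$ and leaves $D\leq0$, or adds one good $g$ and leaves $D\leq v_i(g)$. After that, $D$ never increases. In all cases, the EF1 condition holds for $i$ and $B$.
\end{proof}

\subsection{Key Idea: Cliques and Independent Sets}

We construct the bundles for Lemma~\ref{lem:reserve} by rounding.

\paragraph{Fractional partitions.}
A \emph{fractional partition} of $U\subseteq M$ is a nonnegative matrix $x$ with rows $x_g\in\mathbb{R}^n$ $(g\in U)$, each summing to $1$. The entry $x_{g,j}$ is the \emph{share} of $g$ in bundle $j$. A good is \emph{split} if it has at least two positive shares, and \emph{whole} otherwise. For a \emph{weight function} $w\colon U\to\mathbb{R}$, let
\[
w(x)=\sum_{g\in U}w(g)\,x_g\in\mathbb{R}^n
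\]
be the vector of bundle weights. The constant function $\mathbf 1$ gives the bundle sizes, that is, the column sums. Finally, let
\[
F(x)=\sum_{\{g,h\}\in E(U)}\langle x_g,x_h\rangle .
\]
When all goods are whole, $F(x)$ is the number of violations inside $U$.

\begin{lemma}\label{lem:round}
Let $w_1=\mathbf 1,w_2,\dots,w_k$ be weight functions, and let $x$ be a fractional partition. There is a fractional partition $x'$ with fewer than $4^{nk}$ split goods such that $F(x')\leq F(x)$, $w_\ell(x')=w_\ell(x)$ for all $\ell$, and every zero share of $x$ is zero in $x'$.
\end{lemma}

\begin{proof}
Given any $4^{nk}$ split goods, we make the following \emph{move}. By Proposition~\ref{prop:ramsey}, some $nk+1$ of them form a set $S$ that is a clique or an independent set. For each $g\in S$, choose two positive shares. Let $y_g\in\mathbb{R}^n$ have entries $\lambda_g$ and $-\lambda_g$ in these two positions and zeros elsewhere. Put $y_g=0$ for $g\notin S$. The conditions
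\[
\sum_{g\in S}w_\ell(g)\,y_g=0\qquad(\ell=1,\dots,k)
\]
are $nk$ homogeneous linear equations in the $nk+1$ unknowns $\lambda_g$. Fix a nonzero solution.

The numbers $t$ with $x+ty\geq0$ form a closed bounded interval with $0$ in its interior. Throughout this interval, $x+ty$ is a fractional partition with the same bundle weights as $x$, and the zero shares of $x$ stay zero. At either endpoint, at least one more share is zero.

Now $F(x+ty)$ is a polynomial in $t$ of degree at most two, and the coefficient of $t^2$ is $\sum_{\{g,h\}\in E(S)}\langle y_g,y_h\rangle$. If $S$ is independent, this is $0$. If $S$ is a clique, it equals
\[
\frac12\Bigl\|\sum_{g\in S}y_g\Bigr\|^2-\frac12\sum_{g\in S}\|y_g\|^2\leq0,
\]
because the condition for $w_1=\mathbf 1$ says that $\sum_{g\in S}y_g=0$. Thus $F(x+ty)$ is concave in $t$, and its value at one of the two endpoints is at most $F(x)$. We move to that endpoint.

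Every move reduces the number of positive shares. So after finitely many moves, fewer than $4^{nk}$ goods are split.
\end{proof}

\subsection{The Algorithm}

Set $r=4^{n(n+1)}$ and $c=2r$. The two lemmas are combined in \textsc{ReserveEF1} (Algorithm~\ref{alg:main}).

We do not control which bundle receives a reserved good $h$, so we spread the neighbors of $h$ evenly in advance. For this we use the weight function $u_h$ that is $1$ on the neighbors of $h$ and $0$ elsewhere. We then apply Lemma~\ref{lem:round} a second time, without the functions $u_h$, so that the error in the valuations does not depend on the size of the reserve.

\begin{algorithm}[ht]
\caption{\textsc{ReserveEF1}}
\label{alg:main}
\begin{algorithmic}[1]
\State $H\gets$ the union, over all agents, of their $n^2c$ most and $n^2c$ least valuable goods
\State Add fewer than $n$ goods to $H$ so that the size of $U=M\setminus H$ is divisible by $n$
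\State $x^0\gets$ the fractional partition of $U$ with all shares equal to $1/n$
\State $x^1\gets$ the result of Lemma~\ref{lem:round} for $x^0$ and the functions $\mathbf 1,v_1,\dots,v_n$ and $u_h$ $(h\in H)$
\State $x^2\gets$ the result of Lemma~\ref{lem:round} for $x^1$ and the functions $\mathbf 1,v_1,\dots,v_n$
\State $(A_1,\dots,A_n)\gets$ a partition of $U$ with the fewest violations, among those that have equal bundle sizes and agree with $x^2$ on its whole goods
\State \textbf{return} the allocation obtained from $(A_1,\dots,A_n)$ and $H$ by Lemma~\ref{lem:reserve}
\end{algorithmic}
\end{algorithm}

In line 1, ties are broken arbitrarily, and $H=M$ if $m<n^2c$.

\begin{theorem}\label{thm:main}
For every $n\geq2$ there is a constant $C_n$ such that every instance with $n$ agents and nonnegative additive valuations has a balanced EF1 allocation with at most $|E|/n+C_n$ violations.
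\end{theorem}

\begin{proof}
We have $|H|\leq2n^3c+n=O(1)$. If $U$ is empty, there are at most $|H|^2$ edges, and it suffices to apply Lemma~\ref{lem:reserve} with $0$ in place of $c$, $a_i$, and $b_i$. Otherwise, let $a_i$ and $b_i$ be the smallest and largest values $v_i(g)$ for $g\in U$. Then condition (a) of Lemma~\ref{lem:reserve} holds by line 1.

By Lemma~\ref{lem:round}, $x^1$ has fewer than $R=4^{n(n+1+|H|)}=O(1)$ split goods, $x^2$ has fewer than $r$, and $F(x^2)\leq F(x^0)=|E(U)|/n$.

The columns of $x^2$ sum to the integer $|U|/n$. By Proposition~\ref{prop:matrix}, $x^2$ is the expectation of a random partition of the kind considered in line 6. An edge $\{g,h\}\in E(U)$ with at least one whole end is violated with probability exactly $\langle x^2_g,x^2_h\rangle$, and $E(U)$ has at most $\binom r2$ other edges. So line 6 is well defined, and the $0/1$ matrix $z$ of the partition it selects satisfies
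\begin{equation}\label{eq:inside}
F(z)\leq |E(U)|/n+r^2 .
\end{equation}

Next we bound the bundle weights. If $w$ takes values in $[a,b]$ and $x$ is a fractional partition with the same column sums as $z$, then
\begin{equation}\label{eq:shift}
w(z)-w(x)=\sum_{g\in U}\bigl(w(g)-a\bigr)(z_g-x_g).
\end{equation}
Each row in which $z$ and $x$ differ contributes at most $b-a$ in absolute value to each coordinate. Now $z$ differs from $x^2$ in fewer than $r$ rows, and $v_i(x^2)=v_i(x^0)$. Since whole goods never move, $z$ also differs from $x^1$ in fewer than $R$ rows, and $u_h(x^1)=u_h(x^0)$. Therefore, for all $i,j\in N$ and $h\in H$,
\begin{equation}\label{eq:even}
\Bigl|v_i(A_j)-\frac{v_i(U)}n\Bigr|\leq r\,(b_i-a_i)
\qquad\text{and}\qquad
d_{A_j}(h)\leq\frac{d_U(h)}n+R .
\end{equation}

The first inequality gives condition (b) of Lemma~\ref{lem:reserve} with $c=2r$, so the output is balanced and EF1. We count separately its violations inside $U$, between $H$ and $U$, and inside $H$. By \eqref{eq:inside} and \eqref{eq:even}, their total is at most
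\[
\frac{|E(U)|}n+r^2+\sum_{h\in H}\Bigl(\frac{d_U(h)}n+R\Bigr)+|H|^2
\;\leq\;\frac{|E|}n+r^2+R|H|+|H|^2 .
\]
Since $r$ and $|H|$ are at most $2^{O(n^2)}$, we can take $C_n=2^{2^{O(n^2)}}$, with absolute constants in these exponents.
\end{proof}

This implies the bound of \cite{YY26}. If $E$ is empty there are no violations, and otherwise $C_n\leq C_n|E|^{1-1/(2n-2)}$.

\subsection{Implementation}\label{sec:impl}

For linear time, it is enough to make the moves of Lemma~\ref{lem:round} on goods of low degree first.

\begin{theorem}\label{thm:time}
For any constant $n\geq2$, \textsc{ReserveEF1} can be implemented deterministically in $O(m+|E|)$ time.
\end{theorem}

\begin{proof}
Lines 1--3 take $O(m)$ time, as $|H|=O(1)$. Line 6 examines at most $n^r=O(1)$ partitions, each in linear time. Line 7 computes the values $v_i(A_j)$ and then performs $O(1)$ exchanges and picks.

It remains to implement Lemma~\ref{lem:round} for constant $k$. Sort the goods by nondecreasing degree with counting sort, and scan them in this order. Keep a list $W$ of the scanned goods that are currently split. After scanning a good $g$, make moves on $W$ for as long as $|W|=4^{nk}$. Each move turns one of the $n4^{nk}$ shares of these goods to zero, so $O(1)$ moves occur before some good leaves $W$.

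A move needs the graph induced on $W$, a solution of a linear system of constant size, and the terms of $F$ for edges that meet $S$. All goods in $W$ have degree at most $d(g)$, so this takes $O(1+d(g))$ time. Summing over $g$ gives $O(m+|E|)$.
\end{proof}

\paragraph{Length of the numbers.}
Theorem~\ref{thm:time} does not depend on arithmetic with long fractions. If the values are $\beta$-bit integers, the following variant uses only $O(\beta+\log m)$-bit numbers.

Let $Q=nm^3$, and keep all shares multiples of $1/Q$, as they are in $x^0$. A move preserves the integer row and column sums of the constant-size matrix $(Qx_g)_{g\in S}$. After each move, round the entries of this matrix up or down without changing these sums. Such a rounding exists by Proposition~\ref{prop:matrix}, and exhaustive search finds it in constant time. Zero shares stay zero, so the time analysis is unchanged and there are at most $nm$ moves in total.

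One rounding changes each share by less than $1/Q$. It therefore changes $F$ by at most $2|E|/Q\leq m^2/Q$. As in \eqref{eq:shift}, it changes each coordinate of $w(x)$ by at most $m(b-a)/Q$ when $w$ takes values in $[a,b]$. The accumulated errors are at most $1$ and $b-a$, respectively. Inequalities \eqref{eq:inside} and \eqref{eq:even} still hold, because they are stated with $r^2$, $r$, and $R$ where the proof gave $\binom r2$, $r-1$, and $R-1$.

\section{Conclusion}

Treating envy and conflicts separately gives a short proof of the main theorem of \cite{YY26}. For a constant number of agents with additive valuations, it also determines the worst-case number of violations up to an additive constant.

Yoneda \& Yoneda conjecture that EF1 is always compatible with at most $|E|/n$ violations, and our argument does not settle this. An intermediate goal is to make $C_n$ polynomial in $n$. Weighted conflicts would also need a further idea, since the concavity on a clique uses the fact that all its edges count equally.

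\end{document}
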